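# Learning Bounded-Width Network Graphs of SIR Epidemic Cascades with Instance-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study exact recovery of a directed $n$-node network from the infection times of discrete-time SIR cascades with random seeds. Suppose the network has width at most $W$: each node escapes seeding and all of its parents with probability at least $e^{-W}$. We define an explicit quantity $J(G)$ and show that $e^{O(W)}\log(n/\delta)/J(G)$ cascades recover $G$ with probability $1-\delta$, whatever its degrees and topology. Conversely, $\log(1/(4\delta))/J(G)$ cascades are needed just to test one edge of $G$. For fixed $W$ and $\delta\le 1/(4n)$, this determines the sample complexity of every individual network up to a constant factor. The optimal estimator uses exhaustive search. A polynomial-time estimator needs a further factor $\kappa^3\log(2d)$, given bounds $d$ on the in-degree and $\theta_{min},\theta_{max}=\kappa\theta_{min}$ on the edge weights. An exponential factor in $W$ is unavoidable in these bounds.**

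***Index Terms*—epidemic cascades, graph recovery, instance optimality, multiplicative weights**

## I. Introduction

Records of an epidemic often show when each node was infected, but not by whom. We ask how many independent cascades are needed to recover the edges of the network from such records. We use the discrete-time Susceptible, Infected and Recovered (SIR) model. Each node is a seed with probability $p_{init}$, and each edge transmits with an unknown probability of at least $p_{min}$.

Netrapalli and Sanghavi [2] gave the first guarantee, under a correlation decay assumption. Li, Shen and Chen [1] proposed hitting set estimators and stated that, on any graph,

$$m\ \ge\ \frac{\log\delta-2\log n}{\log(1-p_{init}\,p_{min})}\tag{1}$$

cascades give exact recovery with probability $1-\delta$. Chen, Sun, Zhang and Zhang [3] later proved a degree-free bound using only the first step of each cascade.

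However, these bounds all grow at least like $1/p_{init}$, even when a single seed infects much of the network. None of them says how many cascades a given network needs. Moreover, (1) is false in the stated generality, as we show in Section V.

We determine the sample complexity network by network, in terms of the quantity $J(G)$ in (2). For networks of width at most $W$, we prove the following.

1. An exhaustive estimator that knows only $W$ and $\delta$ recovers $G$ from $O(e^{9W}\log(n/\delta)/J(G))$ cascades (Theorem 1).
2. A polynomial-time estimator recovers $G$ from $O(e^{5W}\kappa^3\log(2d)\log(n/\delta)/J(G))$ cascades. It is also given a degree bound $d$ and edge weight bounds with ratio $\kappa$ (Theorem 2).
3. Every estimator that avoids false edges needs $\log(1/(4\delta))/J(G)$ cascades to recover $G$ (Theorem 3).

Thus, at fixed width and with $\delta\le1/(4n)$, learning the whole network costs only a constant factor more than testing its least visible edge when everything else is known. The gain can be large. On a supercritical torus with one seed on average, both estimators use $O(\log n)$ cascades, while the bounds of [1]–[3] are $\Omega(n\log n)$.

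Section II sets up the problem, Section III describes the estimators, and Section IV proves the theorems. Section V compares bounds and Section VI treats approximate recovery. Section VII reviews related work, and Section VIII concludes.

## II. Preliminaries

### A. System Model

*1) Epidemic Model:* Let $G=(V,E)$ be a directed graph without loops on $n\ge2$ nodes. At time $0$, each node is infected independently with probability $p_{init}\in(0,1)$. A node $i$ infected at time $t$ infects each susceptible child $j$ at time $t+1$, independently with probability $p_{ij}\in(0,1)$, and then recovers.

As in [2], the *weight* of an edge is $\theta_{ij}=-\log(1-p_{ij})$, and non-edges have weight $0$. We represent seeding by an extra node $0$, infected at time $-1$, with $p_{0j}=p_{init}$. The network has *width at most* $W\ge1$ if
$$\sum_{k\in V\cup\{0\}}\theta_{kj}\le W\qquad\text{for every }j\in V.$$
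This allows unbounded degrees and supercritical spread.

*2) Observation Model:* We observe the infection times $t_i\in\{0,\dots,n-1,\infty\}$ in $m$ independent cascades. We write $X_t=\{i:t_i=t\}$, so that $X_{-1}=\{0\}$.

### B. Graph Estimation

Fix $0<\delta\le1/2$. An estimator *recovers* $G$ if it outputs $E$ with probability at least $1-\delta$. It is *sound* if, on every network of width at most $W$, it outputs a subset of the true edges with probability at least $1-\delta$.

*Definition 2.1: Edge information.* For $(i,j)\in E$, let
$$J_{ij}=\theta_{ij}^2\;\mathbb E\left[\frac{\mathbf 1\{t_i<t_j\}}{\sum_{k:\,t_k=t_i}\theta_{kj}}\right],\qquad J=J(G)=\min_{(i,j)\in E}J_{ij}.\tag{2}$$

An edge is informative when its tail is often infected before its head, at a time when few other parents compete with it. Note that $J_{ij}\le\theta_{ij}\le W$. We assume $E\ne\emptyset$, since a sound estimator recovers the empty graph.

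### C. Notation and Tools

Throughout, $C$ is a sufficiently large absolute constant, $0/0=0$, and
$$L=10W\log(n/\delta).$$
For a vector $v$, write $v(X)=\sum_{k\in X}v_k$ and $f_v(X)=1-e^{-v(X)}$.

Both estimators treat each node separately. Fix a node $j$ with parental set $S$, and write $\theta_i=\theta_{ij}$. Then $\theta$ lies in the set $\Theta$ of nonnegative vectors on $V\setminus\{j\}$ with sum at most $W$.

A *step* is a cascade together with a time $0\le t<\min(t_j,n)$. Steps are ordered by cascade and then by time, and sums without an index run over steps. In a step, put $X=X_t$ and $Y=\mathbf 1\{t_j=t+1\}$. Put $F_i=X_{t-1}$ if $t_i\ge t$, and $F_i=\emptyset$ otherwise.

Let $\mathcal G$ record the earlier cascades, the sets $X_{-1},\dots,X_{t-1}$, and whether $t_j>t$. It determines all earlier steps. Given $\mathcal G$, the nodes $i\ne j$ belong to $X$ independently, with probabilities
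$$a_i=1-\exp\Big(-\sum_{k\in F_i}\theta_{ki}\Big)\le1-e^{-W}.$$
Given $\mathcal G$ and $X$, the bit $Y$ has mean $f_\theta(X)$.

**Lemma 1.** *Let $(Z_k)$ be adapted, let $\mathbb E_k$ denote expectation given the past, and let $b>0$. Each of the following holds for all partial sums at once with probability at least $1-e^{-b}$:*

*(i) $\sum Z_k\le2\sum\mathbb E_kZ_k+b$, if $0\le Z_k\le1$;*

*(ii) $\sum Z_k\ge\frac12\sum\mathbb E_kZ_k-b$, if $0\le Z_k\le1$;*

*(iii) $\sum Z_k\ge\sum\mathbb E_k(Z_k-Z_k^2)-b$, if $|Z_k|\le1$.*

*Proof.* On the respective ranges, $e^z\le1+2z$, $e^{-z}\le1-z/2$ and $e^{-z}\le1-z+z^2$. Each inequality gives an exponential supermartingale, to which we apply Ville's maximal inequality. ∎

Let $\pi$ be the law of a random set $B\subseteq V\cup\{0\}$ that contains each element independently with probability $1/(n+1)$. Then $-\log\pi(B)\le|B|\log(n+1)+2$. Hence $\mathrm{KL}(\rho\|\pi)\le L$ for every law $\rho$ with $\mathbb E_\rho|B|\le W$. If $\rho$ is a product of $k$ such laws, the Donsker–Varadhan inequality gives, for every function $H$,
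$$\mathbb E_\rho H\le kL+\log\mathbb E_{\pi^{\otimes k}}\,e^H.\tag{3}$$

## III. Single Graph Estimator

### A. Minimum Unrefuted Set based Approach

The minimum hitting set of [1] is the smallest candidate parental set that the data do not rule out logically. We keep this principle, but rule out candidates statistically.

To test a set $A$ of nodes, we compare their actual infections with simulated ones. The parents of these nodes are unknown, so we average over guesses for them.

Let $\lambda=e^{-2W}/56$. Take a set $A\subseteq V\setminus\{j\}$, a vector $\eta\ge0$ and a sign $\pm$. For a family $\mathbf B=(B_i)_{i\in A}$ of subsets of $V\cup\{0\}$, define in each step
$$\tilde X=\{i\in A:B_i\cap F_i\ne\emptyset\},\qquad x=\pm\lambda\,\frac{\eta(X\cap A)-\eta(\tilde X)}{\eta(X)+\eta(\tilde X)}.$$
The *evidence* against $\vartheta\in\Theta$ in a batch of cascades is
$$\Lambda^{\pm}_{\eta,A}(\vartheta)=\log\mathbb E_{\mathbf B\sim\pi^{\otimes A}}\exp\sum\big[(x-4x^2)Y-(x-2x^2)f_\vartheta(X)\big].\tag{4}$$

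The minimum unrefuted set estimator (MUS) has three stages. Each uses its own batch of $m_0=\lfloor m/3\rfloor$ cascades.

1. *Scaling.* For every $T\subseteq V\setminus\{j\}$, start with $\eta=W\mathbf 1_T$. Run rounds $r=\lceil\log_2m\rceil,\dots,1$, using $\lfloor m_0/(2r^2)\rfloor$ fresh cascades in round $r$. In that round, simultaneously halve every $\eta_i$, $i\in T$, such that $\Lambda^-_{\eta,\{i\}}(\vartheta)\ge rL$ for all $\vartheta\in\Theta$ with $\vartheta_i\ge\eta_i/2$. Call the result $\eta^T$.
2. *Selection.* Say that $T$ *refutes* $T'$ if $A=T\setminus T'$ is nonempty and $\Lambda^+_{\eta^T,A}(\vartheta)\ge|T\triangle T'|L$ for all $\vartheta\in\Theta$ vanishing on $A$. Let $\hat T$ be a smallest set that is not refuted. It exists because $V\setminus\{j\}$ is never refuted.
3. *Confirmation.* Output those $i\in\hat T$ such that $\Lambda^+_{\eta^{\hat T},\{i\}}(\vartheta)\ge L$ for all $\vartheta\in\Theta$ with $\vartheta_i=0$.

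### B. Multiplicative Weights based Approach

MUS searches exponentially many sets. The multiplicative weights estimator (MW) replaces these searches by online updates. It is given a bound $d\le n$ on the in-degrees and bounds $0<\theta_{min}\le\theta_{max}\le W$ on the edge weights. Put
$$\kappa=\theta_{max}/\theta_{min},\qquad\beta=1000W^2,\qquad\tau=e^{-2W}/(1056\beta\kappa).$$

A *predictor* is a vector with at most $n$ coordinates, all initially $W/n$. To *update it with $(F,\gamma)$*, multiply its coordinates in $F$ by $1+\gamma$. If its sum then exceeds $W$, rescale it to have sum $W$.

MW keeps a set $K$ of accepted nodes, initially empty. It runs $R=\lfloor\log_2d\rfloor+1$ phases, each on $m_1=\lfloor m/R\rfloor$ fresh cascades. At the start of a phase it sets $\eta_k=1/n$ for all $k\in V\setminus\{j\}$. It also gives each candidate $i\in V\setminus(K\cup\{j\})$ a score of $0$ and two new predictors: $\mu$ on $V\setminus\{i,j\}$, and $\nu$ on $(V\cup\{0\})\setminus\{i\}$. Each step is processed as follows.

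1. For each candidate $i$, compute
$$\xi=\mathbf 1\{i\in X\},\quad\hat f=f_\mu(X\setminus\{i\}),\quad\hat a=f_\nu(F_i),\quad x=\frac{\tau}{1+|X\cap K|+\eta(X\cup\{i\})}.$$
Put $s=x^2(\xi+\hat a)$ and $c=x(\xi-\hat a)-\beta s$. Add
$$\ell=c(Y-\hat f)-2\beta sY$$
to the score of $i$. Update $\mu$ with $(X\setminus\{i\},\gamma)$ and $\nu$ with $(F_i,\gamma')$, where $c^\pm=\max(\pm c,0)$ and
$$\gamma=c^+(1-\hat f)-c^-(1-Y),\qquad\gamma'=x\hat f(1-\hat a)-(x+4\beta x^2)Y(1-\xi).$$
2. Put $g=1/(1+|X\cap K|+\eta(X))$. Multiply each $\eta_k$, $k\in X$, by $1+\zeta$, where $\zeta=(Yg^2-4\theta_{max}g)/(8W)$.
3. Add to $K$ every candidate whose score is at least $2L$.

The output is the final set $K$. Handling all nodes $j$ takes $O(mn^4)$ arithmetic operations and exponentials.

## IV. Sample Complexity

### A. Minimum Unrefuted Set based Algorithm

**Theorem 1.** *MUS is sound for every $m$. It recovers every network $G$ of width at most $W$ for which*
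$$m\ \ge\ C\,e^{9W}\,\frac{\log(n/\delta)}{J(G)}.$$

We first show that the simulated term in the denominator of $x$ loses little information.

**Lemma 2.** *Let $\xi_i$ be finitely many independent Bernoulli variables with means $a_i\le1-e^{-W}$. Let $\eta_i>0$, $U=\sum_i\eta_i\xi_i$ and $Q=\sum_i\eta_i^2\xi_i$. If $\tilde U$ is an independent copy of $U$ and $c\ge0$, then*
$$\mathbb E\frac{Q}{c+U+\tilde U}\ \ge\ \frac{e^{-2W}}2\,\mathbb E\frac{Q}{c+U}.$$

*Proof.* We may assume that some $a_i>0$. Let $M_i(s)=\mathbb Ee^{-s\eta_i\xi_i}\in[e^{-W},1]$ and $M=\prod_iM_i$. The two expectations equal
$$\int_0^\infty e^{-sc}\,\mathbb E[Qe^{-sU}]\,M(s)\,ds\qquad\text{and}\qquad\int_0^\infty e^{-sc}\,\mathbb E[Qe^{-sU}]\,ds.$$
We have $\mathbb E[Qe^{-sU}]=M\sum_ia_i\eta_i^2e^{-s\eta_i}/M_i$ and $-M'=M\sum_ia_i\eta_ie^{-s\eta_i}/M_i$. So $e^{-sc}\mathbb E[Qe^{-sU}]$ is within a factor $e^W$ of $-\phi M'$, where
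$$\phi(s)=e^{-sc}\,\frac{\sum_ia_i\eta_i^2e^{-s\eta_i}}{\sum_ia_i\eta_ie^{-s\eta_i}}.$$
The derivative of the fraction is minus a variance. Hence $\phi$ is nonincreasing, and is a nonnegative mixture of indicators of intervals $[0,b)$. For each such interval,
$$\int_0^b(-M')M=\tfrac12\big(1-M(b)^2\big)\ge\tfrac12\int_0^b(-M').$$
Integrating over the mixture proves the lemma. ∎

The next lemma is the main step. Testing a set $A$ costs $O(|A|L)$, regardless of how many other weights are unknown. Define
$$J_i(\eta)=\eta_i^2\,\mathbb E\big[\mathbf 1\{t_i<t_j\}/\eta(X_{t_i})\big]\le\eta_i.$$

**Lemma 3.** *Fix $\eta$, $A\neq\emptyset$ and a sign, and compute (4) on $m'$ cascades.*

*(a) $\mathbb P(\Lambda^\pm_{\eta,A}(\theta)\ge b)\le e^{-b}$ for every $b>0$.*

*(b) Suppose that $\eta\ge\theta$, that $\eta>0$ on $A$, and that $\lambda^2\eta(A)\le1$. Call $\vartheta\in\Theta$ separated if, for every $i\in A$,*
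$$e^{-W}\theta_i-\vartheta_i\ge14\lambda\eta_i\ \ (\text{for the sign }+),\qquad e^{-W}\vartheta_i-\theta_i\ge14\lambda\eta_i\ \ (\text{for the sign }-).$$
*For any $k\ge|A|$, with probability at least $1-3e^{-kL}$, all separated $\vartheta$ satisfy*
$$\Lambda^\pm_{\eta,A}(\vartheta)\ge\tfrac14\lambda^2e^{-3W}m'\sum_{i\in A}J_i(\eta)-4kL.$$

*Proof.* (a) Since $|x|\le\lambda<0.1$, we have $e^{x-4x^2}-1\le x-2x^2$. Thus, for fixed $\mathbf B$ and $\vartheta=\theta$, the exponential of each summand in (4) has mean at most $1$ given $\mathcal G$ and $X$. So $\mathbb E\exp\Lambda^\pm_{\eta,A}(\theta)\le1$, and Markov's inequality applies.

(b) *Reduction to one step.* Under $\rho$, let each $B_i$ contain each node $l$ independently with probability $p_{li}$. Take $\mathbf B\sim\rho$ independent of the data. Given $\mathcal G$, the set $\tilde X$ is then an independent copy of $X\cap A$.

For a further set $B$, put $O=\mathbf 1\{B\cap X\ne\emptyset\}$ and $\ell^B=(x-4x^2)Y-(x-2x^2)O$. Checking the four values of $(Y,O)$ gives $(\ell^B)^2\le2x^2(Y+O)$. Therefore
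$$\ell^B-(\ell^B)^2\ge x(Y-O)-6x^2Y.$$
Let $\psi^B$ be the expectation of the right side given $\mathcal G$, averaged also over $\mathbf B\sim\rho$. Let $\bar\ell^B=\mathbb E_{\mathbf B\sim\rho}\ell^B$. Jensen's inequality and $e^{-z}\le1-z+z^2$ give $\mathbb E[e^{-\bar\ell^B}\mid\mathcal G]\le e^{-\psi^B}$. By Markov's inequality, with probability at least $1-e^{-kL}$,
$$\mathbb E_{B\sim\pi}\exp\sum(\psi^B-\bar\ell^B)\le e^{kL}.\tag{5}$$

For any $\vartheta\in\Theta$, let $B$ contain each $l\in V\setminus\{j\}$ independently with probability $1-e^{-\vartheta_l}$. Then $\mathbb E_BO=f_\vartheta(X)$ and $\mathbb E|B|\le W$. Apply (3) to (5) with this law, and to (4) with $\rho$. On the event (5), for all $\vartheta\in\Theta$,
$$\Lambda^\pm_{\eta,A}(\vartheta)\ge\sum\psi^\vartheta-3kL,\qquad\psi^\vartheta=\mathbb E\big[x\big(f_\theta(X)-f_\vartheta(X)\big)-6x^2f_\theta(X)\bigm|\mathcal G\big].\tag{6}$$

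*One step.* Condition further on $X\setminus A$, on $X\cap\tilde X$ and on $D=(X\cap A)\triangle\tilde X$. This fixes $h=\eta(X)+\eta(\tilde X)$. For $i\in D$, let $\sigma_i=1$ if $i\in X$ and $\sigma_i=-1$ otherwise. These signs are independent and uniform, and $x=\pm\lambda\sum_{i\in D}\sigma_i\eta_i/h$.

For $v\in\Theta$, adding $i$ to a set raises $f_v$ by an amount between $e^{-W}v_i$ and $v_i$. So $\mathbb E[\sigma_if_v(X)]$ lies between $e^{-W}v_i/2$ and $v_i/2$. For separated $\vartheta$, the term $x(f_\theta-f_\vartheta)$ therefore has conditional mean at least $7\lambda^2\sum_{i\in D}\eta_i^2/h$. Since $f_\theta(X)\le\eta(X)\le h$, the term $x^2f_\theta$ has conditional mean at most $\lambda^2\sum_{i\in D}\eta_i^2/h$.

Put $Q=\sum_{i\in A\cap X}\eta_i^2$. Taking expectations given $\mathcal G$,
$$\psi^\vartheta\ \ge\ \lambda^2\,\mathbb E\sum_{i\in D}\frac{\eta_i^2}h\ =\ 2\lambda^2\,\mathbb E\sum_{i\in(A\cap X)\setminus\tilde X}\frac{\eta_i^2}h\ \ge\ 2\lambda^2e^{-W}\,\mathbb E\frac Qh\ \ge\ \lambda^2e^{-3W}\,\mathbb E\frac Q{\eta(X)}.$$
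The second inequality holds because $i\notin\tilde X$ has probability at least $e^{-W}$, and removing $i$ from $\tilde X$ only lowers $h$. The last is Lemma 2 with $c=\eta(X\setminus A)$.

*Summation.* The variables $\lambda^2e^{-3W}Q/\eta(X)$ sum to at most $\lambda^2\eta(A)\le1$ over a cascade. This sum has mean $\lambda^2e^{-3W}\sum_{i\in A}J_i(\eta)$. Apply Lemma 1(i) across steps and Lemma 1(ii) across cascades. With probability at least $1-2e^{-kL}$, all separated $\vartheta$ satisfy
$$\sum\psi^\vartheta\ge\tfrac14\lambda^2e^{-3W}m'\sum_{i\in A}J_i(\eta)-kL.$$
Together with (6), this proves (b). ∎

*Proof of Theorem 1.* Every test uses cascades independent of its vector $\eta$, so Lemma 3 applies conditionally. By part (a), a non-parent passes confirmation with probability at most $e^{-L}$. Since $n^2e^{-L}\le\delta$, MUS is sound.

Put $\Gamma=4e^W$. The hypothesis on $m$ gives $m_0J\ge320e^{4W}\lambda^{-2}L$.

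*Scaling.* Consider $T=S$. We claim that $\theta\le\eta\le\Gamma2^r\theta$ before round $r$, and that $\theta\le\eta^S\le\Gamma\theta$ at the end. The claim holds initially, because $m\theta_i\ge mJ\ge1$ for $i\in S$.

Suppose it holds before round $r$. If $\theta_i>\eta_i/2$, then by Lemma 3(a), $\eta_i$ is halved with probability at most $e^{-rL}$. It remains to show that $\eta_i$ is halved when $\eta_i>\Gamma2^{r-1}\theta_i$.

In that case, every $\vartheta$ with $\vartheta_i\ge\eta_i/2$ has $e^{-W}\vartheta_i-\theta_i\ge\eta_i/\Gamma$, so it is separated. Also
$$W\ge J_i(\eta)\ge\frac{(\Gamma2^{r-1})^2}{\Gamma2^r}J\ge2^rJ.$$
Thus $2r^2\le4\cdot2^r\le4W/J\le m_0$, and the round has at least $m_0/(4r^2)$ cascades. By Lemma 3(b) with $k=r$, the evidence is at least $20\cdot2^rL/r^2-4rL\ge rL$, except with probability $3e^{-rL}$. Summing over nodes and rounds, the claim fails with probability at most $6ne^{-L}$.

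*Selection.* By Lemma 3(a), $S$ is refuted with probability at most
$$\sum_{T\ne S}e^{-|T\triangle S|L}\le(1+e^{-L})^n-1\le2ne^{-L}.$$

Now let $\eta=\eta^S$ and $\emptyset\ne A\subseteq S$. For $i\in A$ we have $e^{-W}\theta_i\ge14\lambda\eta_i$ and $J_i(\eta)\ge J/\Gamma$. Also $\lambda^2\eta(A)\le\lambda^2\Gamma W\le1$. Apply Lemma 3(b) with $k=|A|$, and take a union bound over $A$. Except with probability $6ne^{-L}$,
$$\Lambda^+_{\eta,A}(\vartheta)\ge16|A|L\qquad\text{for all such $A$ and all $\vartheta\in\Theta$ vanishing on $A$}.$$
If $T'\ne S$ and $|T'|\le|S|$, then $A=S\setminus T'$ is nonempty and $|S\triangle T'|\le2|A|$. So $S$ refutes $T'$, and $\hat T=S$.

*Confirmation.* The same estimate for singletons confirms all parents, except with probability $3ne^{-L}$. Over all $j$, the total failure probability is at most $17n^2e^{-L}\le\delta$. ∎

### B. Multiplicative Weights based Algorithm

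**Theorem 2.** *MW is sound for every $m$. Suppose $G$ has width at most $W$, in-degrees at most $d$, and edge weights in $[\theta_{min},\theta_{max}]$. Then MW recovers $G$ if*
$$m\ \ge\ C\,e^{5W}\kappa^3\log(2d)\,\frac{\log(n/\delta)}{J(G)}.$$

Fix a phase and a candidate $i$. Let $D_i=\sum\xi g$ and $H_i=\sum\xi g^2Y$ be running sums over the phase. These sums and the score are frozen once $i$ is accepted.

**Lemma 4.** *(a) If $i\notin S$, its score reaches $2L$ with probability at most $e^{-L}$.*

*(b) If $i\in S$, then with probability at least $1-3e^{-L}$ its score is at all times at least*
$$\tfrac12\tau e^{-2W}\theta_iD_i-22\beta\tau^2H_i-5L.$$

*Proof.* All updates have $|\gamma|,|\gamma'|\le4\tau\le1/2$. For any predictor $\mu$ and any $v\ge0$ on the same coordinates with $\|v\|_1\le W$, the updates $(F,\gamma)$ satisfy
$$\sum\big[\gamma\big(v(F)-\mu(F)\big)-\gamma^2v(F)\big]\le L.\tag{7}$$
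Indeed, the potential $\sum_k(v_k\log(v_k/\mu_k)-v_k+\mu_k)$ is nonnegative and is initially at most $W\log n+W\le L$. Since $\log(1+\gamma)\ge\gamma-\gamma^2$, a multiplication lowers it by at least the summand in (7). Rescaling from sum $bW$, with $b>1$, changes it by $\|v\|_1\log b-W(b-1)\le0$.

We also use the following facts for $z,\hat z\in[0,W]$:
$$e^{-z}(z-\hat z)\le e^{-\hat z}-e^{-z}\le e^{-\hat z}(z-\hat z),\qquad z\le2W(1-e^{-z}).\tag{8}$$

(a) Condition on $\mathcal G$ and $X$. Put $z=\theta(X\setminus\{i\})$, $\hat z=\mu(X\setminus\{i\})$ and $f=1-e^{-z}=\mathbb EY$. Define
$$\Delta=\ell-\gamma(z-\hat z)+\gamma^2z.$$
By (8), the variable $c(Y-\hat f)-\gamma(z-\hat z)$ has nonpositive mean. It is affine in $Y$, with a slope $b$ satisfying $|b|\le2W|c|$. Also $\gamma^2\le c^2\le8s$. Hence
$$\Delta\le b(Y-f)-2\beta sY+16Wsf.$$
Since $s\le2\tau^2$, we have $|b-2\beta s|\le1$ and $(b-2\beta s)^2\le64W^2s+\beta s$. Therefore
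$$\log\mathbb Ee^\Delta\le f\big[(b-2\beta s)^2-2\beta s+16Ws\big]\le0.$$
By (7), $\sum\ell\le\sum\Delta+L$. Ville's inequality now proves (a).

(b) Condition on $\mathcal G$ and $X\setminus\{i\}$, which fixes $x$, $\hat f$ and $\hat a$. Put $a=a_i=1-e^{-y}$ and $\hat y=\nu(F_i)$. Let $f_0\le f_1$ be the means of $Y$ given $\xi=0$ and $\xi=1$. Define
$$Z=\ell+\gamma'(y-\hat y)-\gamma'^2y,\qquad\Sigma=(a+\hat a)\hat f+\hat af_0+af_1.$$
Applying (7) to $\nu$ gives $\sum\ell\ge\sum Z-L$.

Note that $\ell=x(\xi-\hat a)(Y-\hat f)+\beta s(\hat f-3Y)$. Direct calculation, with (8) for the third line, gives
$$\begin{aligned}
\mathbb E[(\xi-\hat a)(Y-\hat f)]&=(a-\hat a)(f_0-\hat f)+a(1-\hat a)(f_1-f_0),\\
\mathbb E[s(\hat f-3Y)]&\ge x^2\big[(a+\hat a)\hat f-3\hat af_0-6af_1\big],\\
\mathbb E[\gamma'(y-\hat y)]&\ge(a-\hat a)\big[x\hat f-(x+4\beta x^2)f_0\big].
\end{aligned}$$
When these are combined, the terms $x(a-\hat a)(f_0-\hat f)$ cancel. Since $(1-\hat a)(f_1-f_0)\ge e^{-2W}\theta_i$, we obtain
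$$\mathbb E[\ell+\gamma'(y-\hat y)]\ge e^{-2W}\theta_ixa+\beta x^2(\Sigma-11af_1).$$

For the second moment, put $P=(\xi+a+\hat a)(Y+\hat f)\le6$, so that $\mathbb EP\le3\Sigma$. Using (8) and $|\gamma'|\le2x(Y+\hat f)$, we have
$$|\ell|\le2xP,\qquad|\gamma'(y-\hat y)|\le4WxP,\qquad\gamma'^2y\le16Wx^2P.$$
Thus $|Z|\le7WxP\le1$ and $Z^2+\gamma'^2y\le310W^2x^2P$. Since $\beta\ge930W^2$,
$$\mathbb E[Z-Z^2]\ge\mathbb E[e^{-2W}\theta_ix\xi]-\mathbb E[11\beta x^2\xi Y].$$
Apply Lemma 1(iii) to $Z$, and Lemma 1(i) and (ii) respectively to the two variables on the right. Since $x\xi=\tau g\xi$, this proves (b). ∎

*Proof of Theorem 2.* Soundness follows from Lemma 4(a) and a union bound. We show that each phase halves the set $U=S\setminus K$ of missing parents. Let $U_0\ne\emptyset$ and $U_1$ be its values at the start and end of a phase. We work on the events of Lemma 4, so $K\subseteq S$.

*Two properties of $\eta$.* Since $|\zeta|\le1/2$, we have $\log(1+\zeta)\ge\zeta-|\zeta|/2$. Summing over the steps with $i\in X$ gives
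$$H_i\le12\theta_{max}D_i+16W\log(n\eta_i).\tag{9}$$
Next, $f_\theta(X)\le\theta_{max}(|X\cap K|+|X\cap U|)$. By Lemma 1(i), with probability at least $1-e^{-L}$, at all times
$$\sum Y\eta(X)g^2\le2\theta_{max}\sum\eta(X)g+2\theta_{max}\sum|X\cap U|g+L.$$
Each step changes $\|\eta\|_1$ by $\zeta\eta(X)$, and $\sum|X\cap U|g=\sum_{i\in U_0}D_i$. Hence
$$8W\|\eta\|_1+2\theta_{max}\sum\eta(X)g\le8W+L+2\theta_{max}\sum_{i\in U_0}D_i.\tag{10}$$

*A parent with large $D_i$ is accepted.* Put $D^*=32e^{2W}L/(\tau\theta_{min})\ge L$. We show by induction over steps that every unaccepted parent has $D_i<D^*$.

Suppose this holds before a step. After the step, $D_i\le2D^*$ for all $i\in U_0$. Since $\theta_{max}D^*\le L/\tau^2$, (10) gives $\|\eta\|_1\le nL/\tau^2$, and so $\log(n\eta_i)\le3L/\tau$. Substituting (9) into Lemma 4(b), the score of a parent $i$ that is still a candidate is at least
$$\tfrac14\tau e^{-2W}\theta_{min}D_i-1056W\beta\tau L-5L\ \ge\ 8L\,D_i/D^*-6L.$$
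If $D_i\ge D^*$, this is at least $2L$ and $i$ is accepted. This completes the induction.

*Halving.* At the end of the phase, $\sum_{i\in U_0}D_i\le2|U_0|D^*$. By (10), $\sum\eta(X)g\le3|U_0|D^*$. In a step where $X$ meets $U_1$, we have $1+|X\cap K|\le|X\cap S|$, and therefore
$$\frac{|X\cap U_1|}{|X\cap S|}\le|X\cap U_1|\,g+\eta(X)g.$$
Summing over steps gives
$$\sum_{i\in U_1}\ \sum_{\text{steps with }i\in X}\frac1{|X\cap S|}\le5|U_0|D^*.\tag{11}$$
For each parent $i$, the inner sum has mean at least $m_1J/(\kappa^2\theta_{min})$, by (2). The hypothesis on $m$ makes this at least $22D^*$. By Lemma 1(ii), the inner sum is at least $10D^*$ for every parent, except with probability $ne^{-L}$. Then (11) gives $|U_1|\le|U_0|/2$.

After $R$ phases no parent is missing. Over all nodes and phases, the failure probability is at most $5n^3e^{-L}\le\delta$. ∎

### C. Necessary Conditions

**Theorem 3.** *Let the edge $e$ attain the minimum in (2). Suppose an estimator using $m$ cascades outputs $e$ with probability at least $1-\delta$ under $G$, and at most $\delta$ under $G-e$. Then*
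$$m\ \ge\ \frac{\log(1/(4\delta))}{J(G)}.$$
*In particular, this holds for every sound estimator that recovers a network $G$ of width at most $W$.*

*Proof.* Let $e=(i,j)$. The two processes have the same law up to time $t_i$. Their transition probabilities differ only for node $j$ at time $t_i+1$, on the event $t_i<t_j$.

Put $z=\theta(X_{t_i})$ and $f(y)=1-e^{-y}$. The divergence of this transition under $G-e$ from the one under $G$ is
$$\int_{z-\theta_i}^z\Big(1-\frac{f(z-\theta_i)}{f(y)}\Big)dy\le\int_{z-\theta_i}^z\Big(1-\frac{z-\theta_i}y\Big)dy\le\frac{\theta_i^2}z,$$
where the first inequality uses concavity of $f$. By the chain rule, the divergence for $m$ cascades is at most $mJ$. The Bretagnolle–Huber inequality [9] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\delta\ge\frac12e^{-mJ}$. ∎

For $\delta\le1/(4n)$ we have $\log(n/\delta)\le4\log(1/(4\delta))$. Theorems 1 and 3 then match up to a factor depending only on $W$. That factor has to be exponential.

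**Proposition 4.** *No estimator satisfies Theorem 1 with $e^{9W}$ replaced by a factor $o(e^W)$.*

*Proof.* Let $W\ge3$, $k=\lfloor e^{W-1}\rfloor$, $n=k+3$ and $p_{init}=1/n$. Take a directed $k$-cycle, and give one of its nodes two further children $i$ and $i'$. The last node $j$ is a child of $i$ in $G$ and of $i'$ in $G'$. All edges have weight $W-1$, so both networks have width at most $W$.

Toss the transmission coins in advance. Each fails with probability at most $1/k$. For any edge $(u,v)$, with probability $\Omega(1)$ all coins succeed and the only seed is a cycle node other than $v$. In that case $t_u<t_v$. Every node has one parent, so both networks have $J=\Omega(W)$. For $\delta=1/4$, this gives $\log(n/\delta)/J=O(1)$.

With shared seeds and coins, the two cascades coincide unless $i$ or $i'$ is a seed or has a failed incoming edge. This has probability at most $4/k$. Recovering both networks therefore needs $m\ge k/8$. ∎

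## V. Performance Comparison Discussion

(i) **The hitting set bound.** Consider a star in which $n-1$ parents point to one node, with weights $1/(n-1)$ and $p_{init}=1/2$. Its width is at most $2$, and
$$J=\frac1{4(n-1)}\,\mathbb E\frac1{1+\mathrm{Bin}(n-2,1/2)}\le\frac1{(n-1)^2}.$$
Take $\delta=1/8$. By Theorem 3, recovering both the star and the star minus an edge takes $\Omega(n^2)$ cascades. Formula (1) gives $O(n\log n)$, so no estimator satisfies it in general. The derivation in [1] assumes that one transmission from a parent forces that parent into the hitting set. Another node infected at the same time can take its place.

Restricting (2) to $t_i=0$ and using Jensen's inequality gives $J_{ij}\ge p_{init}(1-p_{init})\theta_{ij}^2/(\theta_{ij}+p_{init}W)$. For fixed $W$, Theorem 1 therefore needs at most
$$O\Big(\Big(\frac1{p_{init}\,p_{min}}+\frac1{p_{min}^2}\Big)\log\frac n\delta\Big)\tag{12}$$
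cascades. So MUS attains the order stated in (1) at fixed width whenever $p_{init}\le p_{min}$.

(ii) **Maximum likelihood and first-step estimation.** The analysis of [2] assumes $\sum_{k\in V}p_{kj}<1-\alpha$ and $dp_{init}<1/2$. These imply width at most $1+\log(1/\alpha)$. For fixed $\alpha$, its exact recovery bound is of order $d^2\log(n/\delta)/(p_{init}p_{min}^4)$. For fixed $W$, the bound of [3] is of order $\log(n/\delta)/(p_{init}^3p_{min}^2)$. The worst-case form (12) already improves on both. The bound of [3] needs no width assumption, however, and can be smaller than ours when $W$ is large.

(iii) **Large cascades.** Formula (2) also gives $J_{ij}\ge\theta_{ij}^2\,\mathbb P(t_i<t_j)/W$. Consider the $\sqrt n\times\sqrt n$ torus with edges in both directions, a fixed transmission probability in $(1/2,1)$, and $p_{init}=1/n$.

With coins tossed in advance, the set of nodes that can reach $j$ has the law of a supercritical bond percolation cluster. It has size $\Omega(n)$ with probability $\Omega(1)$ [10]. So $\mathbb P(0<t_j<\infty)=\Omega(1)$, and by symmetry $\mathbb P(t_i<t_j)=\Omega(1)$ for each neighbor $i$. Hence $J=\Theta(1)$. Both estimators use $O(\log(n/\delta))$ cascades, which is smaller than the bounds of [1]–[3] by a factor $\Omega(n)$.

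## VI. Edit Distance Based Graph Estimator

The edit distance between two graphs is the size of the symmetric difference of their edge sets. If a fixed fraction of the edges may be missed, the factor $\log(2d)$ in Theorem 2 disappears.

**Corollary 5.** *Let $G$ satisfy the width, degree and weight assumptions of Theorem 2. Run $r\le R$ phases of MW, each with at least $Ce^{5W}\kappa^3\log(n/\delta)/J(G)$ cascades. With probability at least $1-\delta$, the output is a subgraph of $G$ within edit distance $2^{-r}|E|$ of $G$.*

*Proof.* By the proof of Theorem 2, each phase accepts only parents and at least halves the number of missing parents of every node. ∎

## VII. Related Work

The closest results are [1]–[3], compared above. Pouget-Abadie and Horel [4] recover a parental set from $O(d\log n)$ measurements under a restricted eigenvalue condition on the observed cascades. We assume no such condition. Abrahao *et al.* [5] and Daneshmand *et al.* [6] study continuous-time cascades, and Hoffmann and Caramanis [7] study noisy observations of single-source cascades. The lower bounds of [2] and of Park and Honorio [8] concern ensembles of graphs, whereas Theorem 3 applies to each network.

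Our proofs build on several known ideas. Tossing edge coins in advance is the live-edge description of Kempe, Kleinberg and Tardos [11]. Comparing a variable with a resampled copy comes from model-X inference [12], which has sequential versions [13], [14]. Those tests take the resampling law as known, while here it depends on the unknown graph. Inequality (3) is the standard PAC-Bayesian device [15], and selection by pairwise tests follows Le Cam and Birgé [16]. The leading term of the MW score is a product of residuals, as in Shah and Peters [17]. The potential behind (7) is that of Kivinen and Warmuth [18]. Klivans and Meka [19] used multiplicative weights to learn graphical models of bounded width.

## VIII. Conclusions and Future Work

For fixed width and $\delta\le1/(4n)$, the number of cascades that a sound estimator needs to recover $G$ is $\Theta(\log(n/\delta)/J(G))$. We attain this rate by exhaustive search. Given degree and weight bounds, we attain it within a factor $\kappa^3\log(2d)$ in polynomial time. We do not know whether that factor can be removed. For large width, Proposition 4 shows that single-edge tests no longer determine the sample complexity, and the right replacement for $J(G)$ remains open.
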